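# Componentwise Backward Error and Finite Convergence of an Inward-Rounded Jacobi Method for H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tekriwal, Appel, Kellison, Bindel and Jeannin proved that floating-point Jacobi iteration for $Ax=b$ reaches a residual tolerance without overflow. Their theorem needs strict diagonal dominance with a margin for rounding. It also needs a tolerance above the error of one step divided by $1-\rho$, where $\rho$ is the contraction factor.

We show that this factor cannot be avoided by their program, and we remove it with a different implementation of the same real-arithmetic iteration. The implementation keeps two endpoints per unknown and rounds them inward. Let $A$ be any H-matrix with at most $s$ off-diagonal nonzeros per row, let $\delta$ be the unit roundoff, and suppose that $(s+1)\delta$ is below a small constant. From a starting box that satisfies two explicit inequalities, the iteration never overflows and contracts at least as fast as exact Jacobi iteration on the comparison matrix. It stops after finitely many sweeps with componentwise backward error $O((s+1)\delta)$, apart from an explicit underflow term. No margin of dominance is assumed. A sweep costs two sparse products, or one under strict dominance with a margin. The proofs are on paper and have not been machine-checked.

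**Keywords:** Jacobi Method · Backward Error · Floating-Point Arithmetic · H-Matrices

## 1 Introduction

Jacobi iteration solves a sparse system $Ax=b$ by writing $A=D+N$, with $D$ diagonal, and repeating the update $x\leftarrow D^{-1}(b-Nx)$. A caller who depends on such a solver needs to know how many sweeps it will take, how small the residual will be, and whether anything can overflow.

Tekriwal et al. [16, Theorem 5] answer these questions for a C program, with a proof in Coq that accounts for underflow. Their *Jacobi preconditions* impose three restrictions that have no counterpart in exact arithmetic. A contraction factor $\hat\rho$, enlarged to allow for rounding, must be less than 1. The tolerance must exceed the rounding error of one step multiplied by $1/(1-\hat\rho)$. And that error is bounded in terms of the dimension $n$, however sparse the matrix. The theorem also requires strict row dominance, which excludes the standard discrete Laplacian. The authors list sparsity and weaker convergence conditions as future work.

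The factor $1/(1-\hat\rho)$ records the accumulation of errors over many sweeps. Accumulation also appears in the classical analyses [7,17] and in recent ones [10,18]. A sharper analysis of the same program cannot remove it: in Sect. 8 we give systems of condition number at most 4 on which it occurs. We therefore change how the iteration is rounded.

Put $B=|D^{-1}N|$. We represent each iterate by a box, starting from $[-w,w]$. In exact arithmetic, from an invariant starting box, the centers are the ordinary Jacobi iterates. In floating point we round upper endpoints *down* and lower endpoints *up*, which reverses the convention of interval arithmetic. Let $\gamma$ be the relative error bound for one row, about $2(s+1)\delta$ with directed rounding, and assume $\gamma\le1$. We prove that:

- if $w$ satisfies a range inequality and an invariance inequality (the *box preconditions*), then nothing overflows, and the vector $x$ returned after $k$ sweeps satisfies
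$$|b-Ax|\;\le\;2|D|B^kw+\gamma\,(|b|+|N||x|)+\zeta ,$$
where $\zeta$ is an underflow term;
- if $A$ is also an H-matrix, the box becomes a single point after finitely many sweeps, and the first term disappears;
- every H-matrix system has such a $w$, provided its comparison system is within the floating-point range, and $w$ is explicit for weakly row-dominant matrices;
- for H-matrices, the invariance inequality can be replaced by any in-range strict upper bound on the solution of a comparison system, at the price of a final backward error $3\gamma$.

The rounding term in this bound is that of *one* evaluation at the returned vector. It contains no sum over earlier sweeps, no condition number, and no factor $n$.

**Contributions.** A floating-point convergence theorem for a Jacobi solver on H-matrices, including underflow and overflow, in which rounding errors do not accumulate; a variant with one sparse product per sweep, for strictly dominant matrices with a margin; and a lower bound showing that the program of [16] has no such guarantee. To our knowledge, no earlier implementation of Jacobi iteration has been proved componentwise backward stable on this class without conditioning or scaling assumptions beyond those on range. Unlike [16], we do not provide a Coq development.

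## 2 Overview of the Iteration and Our Proof Structure

Absolute values, inequalities, minima and maxima of vectors are componentwise. We write $\|\cdot\|$ for the infinity norm and $\mathbf 1$ for the vector of ones. Negating an equation is exact, so we assume that the diagonal entries $d_i$ are positive, and we write $d=D\mathbf 1$. Define
$$T(z)=D^{-1}(b-Nz),\qquad B=D^{-1}|N|,\qquad \rho=\|B\|.$$

Strict row dominance means $\rho<1$, and weak row dominance means $\rho\le1$. The matrix $A$ is a (nonsingular) *H-matrix* if the spectral radius of $B$ is less than 1. In that case $B^k\to0$, and the *comparison matrix* $D-|N|$ has a nonnegative inverse. The class contains all strictly dominant matrices, all irreducibly dominant matrices and all nonsingular M-matrices [2]. No hypothesis on the magnitudes of the entries alone can give a larger class, since $B$ is itself the Jacobi iteration matrix of $D-|N|$.

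A *box* is a set $X=[l,h]=\{z\in\mathbb R^n: l\le z\le h\}$ with floating-point endpoints $l\le h$. Fix a row $i$. Let $z^+$ be the corner with $z^+_j=l_j$ if $N_{ij}>0$ and $z_j^+=h_j$ otherwise, and let $z^-$ be the opposite corner. These corners maximize and minimize $T_i$ on $X$. One *sweep* computes, for every row,
$$H_i=T_i^{\triangledown}(z^+),\qquad L_i=T_i^{\vartriangle}(z^-), \tag{1}$$
where $T^\triangledown$ and $T^\vartriangle$ evaluate $T$ with downward and upward rounding (Sect. 4). The next box is $[l',h']$, where
$$h'=\max(l,\min(h,H)),\qquad l'=\min(h',\max(l,L)). \tag{2}$$
Starting from $X_0=[-w,w]$, with $w\ge0$, we obtain boxes $X_k=[l_k,h_k]$. We call this the *inward iteration*.

Suppose for a moment that there is no rounding and that $|b|+|N|w\le Dw$. Then $[L,H]$ is the smallest box containing $T(X)$. Since $T(X_0)\subseteq X_0$, these boxes are nested, and (2) gives $[l',h']=[L,H]$. A box with center $m$ and radius $r$ is mapped to one with center $T(m)$ and radius $Br$. So the centers are exactly the Jacobi iterates from $x_0=0$.

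With rounding, the boxes need not contain the true solution, and we preserve a different property. The proof has five steps.

1. Bound the error of one row evaluation (Sect. 4).
2. Show that an endpoint computed at one corner bounds $T$ at *every* point $z$ of the box, up to the rounding error appropriate to $z$ (Sect. 5).
3. Observe that this property passes to smaller boxes without loss, and that inward rounding cannot increase a width (Sect. 5).
4. Give conditions under which the initial endpoints have the property, or are eventually replaced (Sect. 6).
5. Combine these facts into the main theorem (Sect. 8).

## 3 Floating-Point Model; Important Constants

We use a binary format with gradual underflow, precision $p\ge2$, and exponent bound $e_{\max}>p$, in the notation of [16]:
$$F_{\max}=2^{e_{\max}}(1-2^{-p}),\qquad \delta=2^{-p},\qquad \epsilon=2^{2-e_{\max}-p}.$$
The smallest positive float is $2\epsilon$. Let $\Omega$ be the float immediately below $F_{\max}$. All inputs are finite floats, and we identify $+0$ with $-0$. Rounding to nearest is denoted by $\mathrm{RN}$.

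We need a rounding $\triangledown$ that maps every real $t\in[-\Omega,\Omega]$ to a finite float with
$$t-\mu|t|-\nu\;\le\;\triangledown t\;\le\; t. \tag{3}$$
Either of the following may be used.

- Rounding toward $-\infty$, with $(\mu,\nu)=(2\delta,2\epsilon)$.
- Rounding to nearest and then taking the preceding float, with $(\mu,\nu)=(4\delta,4\epsilon)$. Here $f=\mathrm{RN}(t)$ is within $\delta|t|+\epsilon$ of $t$, and its predecessor is within $\max(2\delta|f|,2\epsilon)$ of $f$.

The second choice needs no change of rounding mode.

Let $s$ be the largest number of nonzeros in a row of $N$. Our constants and error functions are
$$\gamma=(1+\mu)^{s+1}-1,\qquad \zeta_i=\nu\,(2s+d_i),$$
$$E(z)=\gamma\,(|b|+|N||z|)+\zeta,\qquad \eta(z)=D^{-1}E(z). \tag{4}$$
Note that $2\delta\le\mu\le\gamma$ and $2\epsilon\le\nu\le\zeta_i/d_i$.

For example, take double precision, rounding toward $-\infty$, and five nonzeros per row, so that $s=4$. Then $\gamma\approx1.1\cdot10^{-15}$ and $\zeta_i\approx4.9\cdot10^{-324}(8+d_i)$ in every dimension. The corresponding constant of [16] is $g_\delta(n)=(1+\delta)^n-1$, which is about $10^{-10}$ for $n=10^6$.

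## 4 Error Bound for One Row

Let $j_1,\dots,j_r$, with $r\le s$, be the nonzero positions in row $i$ of $N$. For a floating-point vector $z$, compute with fused multiply-add
$$t_0=b_i,\qquad t_m=\triangledown(t_{m-1}-N_{ij_m}z_{j_m}),\qquad T_i^\triangledown(z)=\triangledown(t_r/d_i).$$
Define $T_i^\vartriangle(z)$ by applying this computation to $-b$ and $-z$ and negating the result. Overflow is controlled by the *range inequality*
$$(1+\gamma)\bigl(|b_i|+(|N|w)_i+s\nu\bigr)\le\Omega\,\min(1,d_i)\qquad\text{for all } i. \tag{R}$$

The next lemma is the usual dot-product analysis [6, Ch. 3], adapted to (3).

**Lemma 1 (row error and no overflow).** *Assume $\gamma\le1$ and (R), and let $z$ be a floating-point vector with $|z|\le w$. Then every argument of $\triangledown$ in these computations lies in $[-\Omega,\Omega]$, and*
$$T(z)-\eta(z)\le T^\triangledown(z)\le T(z)\le T^\vartriangle(z)\le T(z)+\eta(z).$$

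*Proof.* Put $S=|b_i|+(|N||z|)_i$, which bounds the magnitude of every exact partial sum. Let $e_m$ be the absolute error in $t_m$, so $e_0=0$. The argument of the $m$th rounding has magnitude at most $S+e_{m-1}$. If that argument is in range, (3) gives
$$S+e_m\le(1+\mu)(S+e_{m-1})+\nu .$$
By induction and (R), every such argument is in range, and
$$S+e_m\le(1+\mu)^m(S+m\nu)\le\Omega\min(1,d_i).$$
In particular $|t_r/d_i|\le\Omega$. Applying (3) to the division gives
$$d_i\,|T_i^\triangledown(z)-T_i(z)|\le e_r+\mu(S+e_r)+d_i\nu\le(1+\gamma)(S+s\nu)-S+d_i\nu\le\gamma S+\zeta_i .$$
No rounding increases its argument and $d_i>0$, so $T_i^\triangledown(z)\le T_i(z)$. The claims for $T^\vartriangle$ follow by negation. ∎

## 5 Jacobi Backward Error

Call a number $u$ an *upper barrier* for row $i$ on a box $X$ if
$$T_i(z)-\eta_i(z)\le u\qquad\text{for all real } z\in X.$$
Call it a *lower barrier* if $T_i(z)+\eta_i(z)\ge u$ for all $z\in X$. A vector is a barrier if each component is a barrier for its row. A barrier on $X$ is a barrier on every smaller box. Raising an upper barrier, or lowering a lower one, gives another barrier.

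Suppose that $h$ and $l$ are upper and lower barriers on $[l,h]$ itself. Then $l-\eta(z)\le T(z)\le h+\eta(z)$ on this box. Since $b-Az=D(T(z)-z)$, it follows that
$$|b-Az|\le D(h-l)+E(z)\qquad\text{for all } z\in[l,h]. \tag{5}$$

Early sweeps work with large endpoints and commit large errors, whereas the final point may have tiny components. The following lemma shows why this does no harm. Moving away from an extreme corner changes $T_i$ by at least as much as it changes the error bound.

**Lemma 2 (corners give barriers).** *Assume $\gamma\le1$ and (R), and let $X=[l,h]\subseteq[-w,w]$. The vectors $H$ and $L$ in (1) are upper and lower barriers on $X$, and $H-L\le B(h-l)$.*

*Proof.* Fix $i$ and $z\in X$, and put $\Delta=\sum_jB_{ij}|z_j^+-z_j|$. By the choice of $z^+$ and by (4),
$$T_i(z^+)-T_i(z)=\Delta,\qquad \eta_i(z^+)-\eta_i(z)\le\gamma\Delta\le\Delta .$$
Together with Lemma 1, this gives
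$$T_i(z)-\eta_i(z)\le T_i(z^+)-\eta_i(z^+)\le H_i .$$
In the same way, $T_i(z)+\eta_i(z)\ge T_i(z^-)+\eta_i(z^-)\ge L_i$. Finally, the directions of rounding give
$$H_i-L_i\le T_i(z^+)-T_i(z^-)=(B(h-l))_i .\qquad∎$$

Inward rounding can produce $L_i>H_i$. The update (2) allows for this.

**Lemma 3 (clamping).** *For any $l\le h$ and any $L,H$, the vectors in (2) satisfy*
$$l\le l'\le h'\le h,\qquad h'\ge\min(h,H),\qquad l'\le\max(l,L),\qquad h'-l'\le\max(0,H-L).$$

*Proof.* The first three claims are immediate from (2). For the last, suppose that $l_i'<h_i'$. Then $h_i'>l_i$, so $h_i'=\min(h_i,H_i)\le H_i$. Also $l_i'=\max(l_i,L_i)\ge L_i$. ∎

**Theorem 1 (box invariants).** *Assume $\gamma\le1$ and (R). Then:*

1. *No operation of the inward iteration overflows, and $X_{k+1}\subseteq X_k$.*
2. *The widths satisfy $h_k-l_k\le2B^kw$.*
3. *Each component of $h_k$ either has its initial value or is an upper barrier on $X_k$. Each component of $l_k$ either has its initial value or is a lower barrier on $X_k$.*

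*Proof.* We use induction on $k$. Lemma 3 gives nesting, so Lemma 1 applies at every corner and excludes overflow. Lemmas 2 and 3 give $h_{k+1}-l_{k+1}\le B(h_k-l_k)$, which proves the second claim.

For the third claim, consider a sweep from $[l,h]$ to $[l',h']$. If $h_i'=h_i$, the claim is inherited, because the new box is contained in the old one. If $h_i'<h_i$, then $h_i'\ge\min(h_i,H_i)$ forces $h_i'\ge H_i$. So $h_i'$ is an upper barrier by Lemma 2. Likewise, $l_i'>l_i$ forces $l_i'\le L_i$, and then $l_i'$ is a lower barrier. ∎

## 6 Convergence Guarantee: Finite Termination Without Overflow

The width bound in Theorem 1 has no rounding term. Since floats are discrete, widths that tend to zero must reach zero.

**Lemma 4 (collapse).** *Let nested boxes $X_k$ have widths at most $u_k$, where $u_k\to0$, and let $x$ be their common point. Then $X_k=\{x\}$ whenever $u_k<\max(\delta|x|,2\epsilon\mathbf 1)$ in every component.*

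*Proof.* Distinct floats $f,g$ satisfy $|f-g|\ge\max(\delta|f|,\delta|g|,2\epsilon)$. Hence an interval that has distinct floating-point endpoints and contains $x_i$ has width at least $\max(\delta|x_i|,2\epsilon)$. ∎

It remains to deal with endpoints that have not moved. For this we use the *invariance inequality*
$$(1-\gamma)\,(|b|+|N|w)\le Dw+\zeta . \tag{I}$$
It is weaker than the condition $|b|+|N|w\le Dw$ used in exact arithmetic.

**Theorem 2 (iteration bound).** *Assume $\gamma\le1$, (R) and (I). Then the inward iteration never overflows, and for every $k$ and every $z\in X_k$,*
$$|b-Az|\le D(h_k-l_k)+E(z)\le 2DB^kw+E(z). \tag{6}$$
*If $A$ is an H-matrix, the boxes become a single point $x$ with $|b-Ax|\le E(x)$. This happens no later than the first $k$ for which*
$$2B^kw<\max(\delta|x|,\,2\epsilon\mathbf 1). \tag{7}$$

*Proof.* For $z\in X_0$, inequality (I) gives
$$|T(z)|-\eta(z)\le D^{-1}\bigl((1-\gamma)(|b|+|N||z|)-\zeta\bigr)\le w .$$
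So $w$ and $-w$ are upper and lower barriers on $X_0$, and hence on every $X_k$. By Theorem 1, all endpoints of $X_k$ are barriers on $X_k$. Now (5) and the width bound give (6). For an H-matrix, $B^kw\to0$, and Lemma 4 applies. ∎

**Definition 1 (box preconditions).** *Finite floating-point inputs $A,b,w$ satisfy the* box preconditions *when:*

- *$d>0$, $w\ge0$ and $\gamma\le1$;*
- *the range inequality (R) holds;*
- *the invariance inequality (I) holds.*

*Remark 1.* Both inequalities involve only the product $|N|w$, so they can be tested conservatively, with directed rounding, in time linear in the number of nonzeros. Alternatively, (I) may be replaced by the test $H\le w$, $L\ge-w$ on the first sweep. By Lemma 2, this test makes $\pm w$ barriers, which is our only use of (I). The test always succeeds when $|b|+|N|w\le Dw$.

**Proposition 1 (starting boxes).** *Assume $\gamma\le1$. Inequality (I) holds in each of the following cases.*

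1. *$A$ is weakly row-dominant and $w=\omega\mathbf 1$, where $\omega$ is any float with*
$$\omega\ge\max_i\frac{|b_i|}{d_i-(1-\gamma)\sum_j|N_{ij}|}.$$
*If $\rho<1$, it suffices that $\omega\ge\|D^{-1}b\|/(1-\rho)$.*
2. *$A$ is an H-matrix, $v=(D-|N|)^{-1}|b|$ satisfies $(1+\gamma)(d_iv_i+s\nu)\le\Omega\min(1,d_i)$ for all $i$, and $w$ is $v$ rounded toward zero. In this case (R) holds as well.*

*Proof.* In the first case, the denominators are at least $\gamma d_i>0$ and at least $(1-\rho)d_i$. Rearranging gives $|b|+(1-\gamma)|N|w\le Dw$, which implies (I).

In the second case, $0\le w\le v$, so $|b|+|N|w\le|b|+|N|v=Dv$. This gives (R). Also $w\ge(1-2\delta)v-2\epsilon\mathbf 1$, so $(1-\gamma)Dv\le Dw+\zeta$. This gives (I). ∎

For a general H-matrix, a vector satisfying (I) may not be at hand. After a small enlargement of the diagonal, any sufficiently large in-range box will do.

**Theorem 3 (starting without an invariant box).** *Let $A$ be an H-matrix and assume $\gamma\le1$. Let $D'$ be a finite floating-point diagonal matrix with $(1+\gamma)D\le D'\le(1+3\gamma)D$. Put*
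$$\zeta_i'=\nu(2s+d_i'),\qquad v=(D-|N|)^{-1}(|b|+\zeta').$$
*Let $w>v$ be any floating-point vector satisfying (R). Then the inward iteration for $A'=D'+N$ never overflows and reaches a single point $x$, no later than the first $k$ satisfying (7). This point satisfies*
$$|b-Ax|\le3\gamma\,(|b|+|A||x|)+\zeta' .$$

*Proof.* Let $T',\eta',B'$ denote the quantities associated with $A'$. Inequality (R) holds for $A'$, and $B'\le B$. So Theorem 1 and Lemma 4 give absence of overflow and collapse.

We claim that $l_k\le v$ and $h_k\ge-v$ for all $k$. This is clear for $k=0$. If it holds for $k$, then $X_k$ contains a point $z$ with $|z|\le v$. At this point,
$$|T'(z)|+\eta'(z)\le D'^{-1}\bigl((1+\gamma)(|b|+|N|v)+\zeta'\bigr)\le D^{-1}(|b|+|N|v+\zeta')=v .$$
Lemma 2 now gives $L\le v$ and $H\ge-v$, and Lemma 3 completes the induction.

Thus $|x|\le v<w$, so every endpoint has left its initial value. Theorem 1 and (5), applied to $A'$, give
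$$|b-A'x|\le\gamma(|b|+|N||x|)+\zeta'.$$
Adding $|(A'-A)x|\le3\gamma D|x|$ proves the result. ∎

The algorithm never computes $v$. If $d_i$ is a normal number and $(1+\gamma)d_i\le F_{\max}$, then rounding $(1+\gamma)d_i$ upward gives a suitable $d_i'$, because $(1+\gamma)(1+2\delta)\le1+3\gamma$.

## 7 An Efficient Program

### 7.1 The Inward Sweep

Listing 1 transcribes (1) and (2), with $N$ in compressed row storage. It assumes IEEE 754 arithmetic, the rounding mode `FE_DOWNWARD`, and a compiler that respects that mode. It traverses the matrix once and performs two fused multiply-adds per off-diagonal entry.

**Listing 1.** One inward sweep

```c
int sweep(unsigned n, const unsigned *ptr, const unsigned *col,
          const double *val, const double *d, const double *b,
          const double *l, const double *h, double *l1, double *h1) {
  int open = 0;
  for (unsigned i = 0; i < n; i++) {
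    double P = b[i], Q = -b[i];
    for (unsigned t = ptr[i]; t < ptr[i+1]; t++) {
      double a = val[t]; unsigned j = col[t];
      P = fma(-a, a > 0 ? l[j] : h[j], P);
      Q = fma( a, a > 0 ? h[j] : l[j], Q);
    }
    h1[i] = fmax(l[i], fmin(h[i], P/d[i]));
    l1[i] = fmin(h1[i], fmax(l[i], -(Q/d[i])));
    open |= l1[i] < h1[i];
  }
  return open;
}
```

The *inward solver* starts from $[-w,w]$ and repeats the sweep until the box is a point or an iteration limit is reached. It returns any floating-point vector in the last box, such as $h$ or a rounded midpoint. Our theorems concern this sequence of floating-point operations. We have not verified the listing against a formal semantics of C.

*Remark 2.* Overwriting the endpoints row by row gives a Gauss–Seidel version. Each row is then evaluated on a box lying between $X_{k+1}$ and $X_k$. Lemmas 2 and 3 apply to one row at a time, so Theorems 1 and 2 remain true with the same proofs.

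### 7.2 One Product per Sweep

If $A$ is strictly dominant with a margin, as in [16], a scalar can replace the second product. Let $\mathrm{mid}[l,h]$ be $\mathrm{RN}(\mathrm{RN}(l/2)+\mathrm{RN}(h/2))$, clamped to $[l,h]$. Choose a float $\lambda$, start with $w=\omega\mathbf 1$ and $R_0=\omega$, and replace (1) by
$$\begin{aligned}y&=T^\triangledown(\mathrm{mid}\,X_k),& R_{k+1}&=\max(0,\triangledown(\lambda R_k)),\\ H_i&=\triangledown(y_i+R_{k+1}),& L_i&=-\triangledown(R_{k+1}-y_i).\end{aligned} \tag{8}$$
This is one Jacobi sweep followed by $O(n)$ operations.

**Theorem 4 (one product).** *Assume the box preconditions for $w=\omega\mathbf 1$, with $\Omega/3$ in place of $\Omega$ in (R). Assume also that $\omega\le\Omega/3$, $\gamma\le1/16$ and $(1+6\gamma)\rho\le\lambda<1$. Then iteration (8), (2) never overflows, and*
$$|b-Az|\le2\lambda^k\omega\,d+7E(z)\qquad\text{for all } z\in X_k .$$
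*The boxes reach a point $x$ with $|b-Ax|\le7E(x)$, no later than the first $k$ with $2\lambda^k\omega<\max(\delta\min_i|x_i|,2\epsilon)$.*

*Proof.* The boxes are nested by Lemma 3, and $0\le R_k\le\lambda^k\omega$. The proof of Lemma 1 gives $|y_i|\le(1+\mu)\Omega/3+\nu\le2\Omega/3$, so nothing overflows. Since $H_i-L_i\le2R_{k+1}$, every width of $X_k$ is at most $2R_k$.

We show that $H$ and $L$ are barriers on $X_k$ when $\eta$ is replaced by $7\eta$. Write $R=R_k$, $R'=R_{k+1}$ and $m=\mathrm{mid}\,X_k$, and let $c$ be the exact center. Each halving has error at most $\epsilon$, and the addition has relative error at most $\delta$. Thus $|m_j-c_j|\le\delta|c_j|+3\epsilon$. For $z\in X_k$ we have $|z_j-c_j|\le R$, and so
$$|z_j-m_j|\le(1+\delta)R+\delta|z_j|+3\epsilon .$$

Fix $i$ and put $Y=|T_i(z)-y_i|$. By Lemma 1 and (4),
$$\begin{aligned}Y&\le(B|z-m|)_i+\eta_i(m)\le\eta_i(z)+(1+\gamma)(B|z-m|)_i\\&\le4\eta_i(z)+(1+\gamma)(1+\delta)\rho R ,\end{aligned}$$
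where the last step uses $2\delta(B|z|)_i+6\epsilon\le3\eta_i(z)$. By (3),
$$H_i\ge y_i-\mu|y_i|+(1-\mu)R'-\nu,\qquad R'\ge(1-\mu)\lambda R-\nu .$$
Moreover $|y_i|\le|T_i(z)|+Y$ and $\mu|T_i(z)|+2\nu\le2\eta_i(z)$. Hence
$$T_i(z)-H_i\le(6+4\mu)\,\eta_i(z)+\bigl[(1+\mu)(1+\gamma)(1+\delta)\rho-(1-\mu)^2\lambda\bigr]R .$$
The bracket is nonpositive, because $2\delta\le\mu\le\gamma\le1/16$ and
$$(1-\gamma)^2(1+6\gamma)-(1+\gamma)^2(1+\gamma/2)=\tfrac32\gamma-13\gamma^2+\tfrac{11}2\gamma^3\ge0 .$$
So $T_i(z)-H_i\le7\eta_i(z)$. The same calculation with signs reversed bounds $L_i-T_i(z)$.

By (I), the initial endpoints are barriers, and they remain so with $7\eta$. Lemma 3 then shows by induction that all endpoints are barriers with $7\eta$. Inequality (5), with $7E$ in place of $E$, and Lemma 4 finish the proof. ∎

## 8 The Main Theorems, Residuals, and Stopping Conditions

We now state the main result for the inward solver of Sect. 7.1.

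**Theorem 5 (main theorem).** *Suppose that $A,b,w$ satisfy the box preconditions. With iteration limit $k$, the inward solver returns, without overflow, a vector $x$ such that*
$$|b-Ax|\le2DB^kw+\gamma\,(|b|+|N||x|)+\zeta .$$
*If $A$ is an H-matrix, then the solver, given a large enough limit, stops at a point box within the number of sweeps specified by (7). In that case $x$ satisfies exactly*
$$(A+\Delta N)\,x=b+\Delta b,\qquad|\Delta N|\le\gamma|N|,\qquad|\Delta b|\le\gamma|b|+\zeta ,$$
*for some real $\Delta N$ and $\Delta b$, and $|x-A^{-1}b|\le|A^{-1}|\,E(x)$.*

*Proof.* The residual bound and termination follow from Theorem 2. At a point box, the residual $r=b-Ax$ satisfies $|r|\le E(x)$, which gives the forward error bound. We construct the perturbations as Oettli and Prager do [12]. Put $\theta_i=r_i/E_i(x)\in[-1,1]$ and
$$\Delta N_{ij}=\theta_i\gamma|N_{ij}|\,\mathrm{sign}(x_j),\qquad\Delta b_i=-\theta_i(\gamma|b_i|+\zeta_i).$$
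Then $\Delta N\,x-\Delta b=r$, as required. ∎

The perturbation preserves the diagonal and every zero of $A$. The stopping test $l=h$ involves no rounding, and no squared residual is formed. For comparison with [16], we also state the result in terms of a tolerance.

**Corollary 1 (tolerance form).** *Suppose that $0<\rho<1$, that $\gamma\le1$, and that $w=\omega\mathbf 1$ satisfies (R), where $\omega>0$ is a float with $\omega\ge\|D^{-1}b\|/(1-\rho)$. Let*
$$\tau>\tau_0:=\gamma\,\omega\|d\|_2+\|\zeta\|_2 .$$
*Then the inward solver returns $x$ with $\|Ax-b\|_2<\tau$, without overflow, for every iteration limit*
$$k>\frac{\ln\bigl(2\omega\|d\|_2/(\tau-\tau_0)\bigr)}{\ln(1/\rho)} .$$

*Proof.* Proposition 1 gives (I). Since $|x|\le w$, we have $|b|+|N||x|\le\omega d$. Also $DB^kw\le\rho^k\omega d$. Substitute these bounds in Theorem 5. ∎

Here $\omega$ plays the role of $x_{\rm bound}$ in [16], and $\gamma\omega$ that of their one-step error $\hat d_{\rm mag}$. Their tolerance must exceed a quantity of order $\sqrt n\,\|D\|\,\hat d_{\rm mag}/(1-\hat\rho)$. Corollary 1 removes the divisor $1-\hat\rho$, replaces $n$ by the row length in the rounding constant, and uses the exact $\rho$, however close it is to 1. Theorem 5 further replaces the a priori bound $\omega$ by the components of the answer itself.

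The decay $B^kw$ is also that of exact Jacobi iteration in the worst case. If $A$ is an H-matrix with $N\le0$, and $b\ge0$ and $w=A^{-1}b$, then the error of the $k$th exact iterate is precisely $B^kw$ in magnitude.

**The Conventional Program.** The program of [16] evaluates $(1/d_i)(b_i-(Nx)_i)$ with rounding to nearest. The next theorem shows that it cannot satisfy Theorem 5, even on well-conditioned inputs far from underflow and overflow.

**Theorem 6 (accumulation occurs).** *Let $e_{\max}\ge p+3$, let $q$ be an integer with $2\le q\le p-3$, and put*
$$\rho=1-2^{-q},\qquad\beta=\tfrac32(1+\rho),\qquad a=\frac{\delta}{2(1-\rho)} .$$
*Consider the system*
$$x_1+\rho x_2=\beta,\quad x_2+\rho x_3=\beta,\quad x_3+\rho x_1=\beta,\quad x_4-\tfrac12x_1=-\tfrac34,\quad x_5-\tfrac12x_4=0 .$$
*Its data are floats, $\|B\|=\rho$, $\|A\|\le2$ and $\|A^{-1}\|\le2$. Every iterate $x^{(k)}$ of the conventional program, started at zero, satisfies*
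$$\|x^{(k)}-A^{-1}b\|\ge a,\qquad\|b-Ax^{(k)}\|\ge a .$$
*For $k\ge2$, moreover,*
$$|b-Ax^{(k)}|_5=(|A||x^{(k)}|+|b|)_5\ge a/2 ,$$
*so the componentwise relative backward error equals 1.*

*Proof.* The number $\beta=3-3\cdot2^{-q-1}$ is a float because $q\le p-3$, and the other data are clearly floats. The solution is $(\frac32,\frac32,\frac32,0,0)$.

The leading block is $I+\rho P$, with $P$ a cyclic permutation of order 3. Its inverse is $(I-\rho P+\rho^2P^2)/(1+\rho^3)$. This has norm at most 2, since
$$2(1+\rho^3)-(1+\rho+\rho^2)=(1-\rho)(1-\rho^2)+\rho^3>0 .$$
Substitution into the last two rows then gives $\|A^{-1}\|\le2$.

The first three components of $x^{(k)}$ have a common value $\xi_k$, with $\xi_0=0$ and
$$\xi_{k+1}=\varphi(\xi_k),\qquad\varphi(\xi)=\mathrm{RN}(\beta-\mathrm{RN}(\rho\xi)).$$
The function $\varphi$ is nonincreasing and maps $[0,\beta]$ into itself.

Floats in $[1,2]$ have spacing $2\delta$. Both $\frac32\rho$ and $a=2^{q-p-1}\le\frac1{16}$ are multiples of $2\delta$, so $\frac32\pm a$ and $\frac32\rho\pm a$ are floats in $[\frac{17}{16},\frac{25}{16}]$. Now
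$$\rho\,(\tfrac32\pm a)=\tfrac32\rho\pm a\mp\delta/2 ,$$
which rounds to $\frac32\rho\pm a$. Hence $\varphi(\frac32\pm a)=\frac32\mp a$. By monotonicity, $\xi_k\le\frac32-a$ for even $k$ and $\xi_k\ge\frac32+a$ for odd $k$. The residual in the first row is $(1+\rho)(\frac32-\xi_k)$, so both norm bounds follow.

Next, $x_4^{(k+1)}=\mathrm{RN}(\mathrm{RN}(\xi_k/2)-\frac34)$ is nondecreasing in $\xi_k$ and equals $\pm a/2$ at $\xi_k=\frac32\pm a$. Thus $(-1)^kx_4^{(k)}\ge a/2$ for $k\ge1$. Since $x_5^{(k+1)}=\mathrm{RN}(x_4^{(k)}/2)$ and $a/4$ is a normal float, $(-1)^kx_5^{(k)}\le-a/4$ for $k\ge2$. The two components have opposite signs, and therefore
$$|x_5^{(k)}-\tfrac12x_4^{(k)}|=|x_5^{(k)}|+\tfrac12|x_4^{(k)}|\ge a/2 .\qquad∎$$

On the same systems, Theorem 5 applies with $w=2^{q+2}\mathbf 1$. If $e$ is the norm of the final error, it gives $e\le2\gamma(\frac92+e)+2\|\zeta\|$, for every $q$. In double precision with $q=20$, the conventional program always has error above $5\cdot10^{-11}$. The inward solver, run to a point box with directed rounding, has error below $5\cdot10^{-15}$.

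## 9 Related Work

**Rounding errors in stationary iterations.** The closest work is that of Tekriwal et al. [16], whose treatment of underflow and overflow set the requirements for our theorem. Woźniakowski [17] and Higham and Knight [7] (see also [6, Ch. 17]) analyze the conventional iteration. Their bounds accumulate errors over the powers of the iteration matrix, and the componentwise bounds of [7] also depend on how large earlier iterates are relative to the solution. That Jacobi iteration can be unstable is known from this literature. Theorem 6 supplies an explicit family, with a proof for the actual rounding of the program in [16]. Its mechanism is the deadband limit cycle of digital filters, where biased quantization is a known remedy [3].

**Refinement and backward error.** Iterative refinement restores backward stability under assumptions on conditioning [8]. The componentwise result of Skeel [14] also has an assumption on scaling. Lindquist et al. [10] and Yamazaki and Szyld [18] give normwise analyses of mixed-precision stationary iterations with refinement, again under conditioning assumptions. Dereziński, Nakatsukasa and Rebrova [4] prove rates for the normwise backward error that are independent of conditioning, in exact arithmetic. They also trade a small diagonal shift for backward error, a device we use in Theorem 3. Our iteration count does depend on $B$, while our final backward error is componentwise and holds in floating point.

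**Interval iterations.** The two-sided Jacobi iteration, intersection with the previous box, and the exact width recursion are classical [1,11]. There the endpoints are rounded outward so that the solution stays enclosed. Hartmanns [5] uses outward rounding for interval iteration in probabilistic model checking, and notes that it can stall before reaching the requested width. Kohlen et al. [9] verify an implementation of that method. Inward rounding is also known, as a tool for inner estimates of ranges and solution sets [13,15]. What we add is the barrier invariant, which shows that an inward-rounded iteration collapses to a backward stable point even after it has lost the solution.

## 10 Conclusion and Future Work

Under the box preconditions, inward rounding gives a Jacobi solver whose residual is bounded by an exact-arithmetic decay term plus the error of one row evaluation. For H-matrices the solver terminates at a point that is componentwise backward stable up to underflow. This removes the strict dominance, the margin, the dimension-dependent rounding constant and the accumulation factor from the guarantee of [16]. Theorem 6 shows that removing the last of these requires a change of program.

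Our rate is governed by $|D^{-1}N|$. When signs cancel, conventional Jacobi iteration can converge faster, and it can converge for **matrices that are not H-matrices**. We have no corresponding termination theorem for those matrices.

It would also be useful to treat **block splittings**, in which solving with a diagonal block replaces the division by $d_i$.

Finally, the results await a **machine-checked proof**. The inward iteration is analyzed using only the rounding inequality (3), the spacing of floats, and order properties of boxes. Connecting that analysis to Listing 1 would require a C semantics with directed rounding, or a version of the listing that uses the second rounding of Sect. 3.
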